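# EVENTUAL SOLVABILITY OF LPCC RELAXATIONS WITH PROBABILITY ONE IS ∀∃ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxations RLPCC($\lambda$) that Watson, Billups, Mitchell, and Easterling attach to a linear program with linear complementarity constraints (LPCC) depend on a random parameter vector. The question considered here is whether the data of an LPCC with bounded linear constraints reveal if, with probability one, RLPCC($\lambda$) has a solution for all $\lambda$ near 1. It is proved that (1) this decision problem is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy; (2) it remains so when both complementarity matrices are the identity and either every feasible point is nondegenerate or there is exactly one feasible point; (3) when the feasible set is both nondegenerate and connected, and a feasible point is given, linear programming decides it; and (4) for feasible problems satisfying a rank condition, loosening the linear constraints at the rate $(1-\lambda)^\beta$ makes the answer always affirmative if $0<\beta<1/5$, while the problem stays complete for rational $\beta\in[1/5,1]$.

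**Key words.** complementarity, computational complexity, NCP function, probability-one homotopy, smoothing, theory of the reals

**AMS subject classifications.** 65H20, 68Q17, 90C33, 90C60

## 1. Introduction.

Linear programs with linear complementarity constraints (LPCCs) model bilevel, inverse, and nonconvex quadratic optimization problems [7]. Their feasibility problem is NP-complete [4]. Many algorithms replace each complementarity condition by a nearby smooth curve, and the resulting problem can be infeasible even when the LPCC is not.

Conditions that prevent this are known. Facchinei, Jiang, and Qi [6] treat strongly monotone lower level problems. Scholtes [12] and Bouza and Still [2] work under a linear independence constraint qualification, and the recent analysis of Wang and Biegler [13] uses a Mangasarian–Fromovitz condition. For a strictly feasible monotone linear complementarity problem, the equations $y_iw_i=g_i$ have a positive solution for every $g>0$ [9].

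Watson, Billups, Mitchell, and Easterling [14] give each complementary pair its own randomly chosen smoothing parameter, so that Sard's theorem applies. The first property they list for their relaxations is solvability. Their proof assumes that multipliers stay bounded along a family of homotopy zero curves, and they name verifiable assumptions on the data as the goal of the theory. It is therefore natural to ask which LPCCs have solvable relaxations with probability one.

This property, required for all sufficiently small relaxations, is shown here to be $\forall\exists\mathbb R$-complete. It is thus as hard as an arbitrary sentence "for all real $X$ there is a real $Z$" about polynomial inequalities. In particular, it has no characterization in NP or coNP unless the polynomial hierarchy collapses.

The closest earlier results concern constraints with fixed right-hand sides. Abrahamsen, Adamaszek, and Miltzow [1] proved that addition together with $yw=1$ is $\exists\mathbb R$-complete. Miltzow and Schmiermann [10] extended this to general curved constraints, and their idea of extracting squares from a Taylor expansion at a small scale is used below. Problems complete at the second level appear in [3, 5, 8, 11], and the reduction here starts from one due to Schaefer and Štefankovič [11].

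The new difficulty is that *every* nonlinear constraint has its own universally quantified right-hand side, so none can be trusted to do arithmetic. Area-universality of plane graphs shares this feature; Dobbins et al. [5] conjectured its completeness and proved completeness of variants. The device introduced here lets each constraint serve either for computing or for exposing its own parameter as unsuitable.

Section 2 fixes notation, and section 3 describes the relaxations and states the claims. The proofs are in section 4. Two small examples in section 5 precede the conclusions.

## 2. Notation.

Write $E^n$ for real $n$-space, $E^n_+$ for its nonnegative orthant, and $e_i$ for the $i$th unit vector. Vector inequalities and the square $Z^2$ are componentwise. The norm $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $G_{I\cdot}$ consists of the rows of $G$ indexed by $I$.

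### 2.1. Rank and nondegeneracy conditions for LPCCs.

Let $z=(x,y)\in E^n\times E^m$ with $m\geqq1$, $G=(A,\ B)$, and $w(z)=q+Nx+My$. The program is

$$\text{(LPCC)}\qquad \min\ c^tx+d^ty\quad\text{subject to}\quad Gz\geqq f,\quad 0\leqq y\perp w(z)\geqq0 .$$

As in [14], $\Omega_1=\{z\mid Gz\geqq f\}$ is assumed nonempty and bounded throughout. A feasible point is *nondegenerate* if $y+w(z)>0$. The rank condition of [14] is

$$\text{(A1)}\qquad \operatorname{rank}\,(\Sigma N,\ \ \Sigma M+\Delta)=m$$

for all nonnegative diagonal $\Sigma,\Delta$ with $\Sigma+\Delta$ nonsingular. It holds when $M=I$.

### 2.2. The class $\forall\exists\mathbb R$.

Inputs are rational and written in binary. A problem is in $\forall\exists\mathbb R$ if it reduces in polynomial time to deciding sentences $\forall X\,\exists Z\ \mathcal F(X,Z)$, where $X,Z$ are real vectors and $\mathcal F$ is a Boolean combination of polynomial inequalities. The class contains $\exists\mathbb R$ and $\Pi_2^p$.

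**BOUNDED QUANTIFIER THEOREM** (see [11]). *Deciding whether for every $X\in[0,1]^p$ there is $X'\in[0,1]^{p'}$ with $P(X,X')=0$ is $\forall\exists\mathbb R$-complete, for integer polynomials $P$ of degree at most an absolute constant.*

Such a sentence can be rewritten in polynomial time as

$$\text{(S)}\qquad \forall X\in[0,1]^p\ \ \exists Z=(Z_0,\dots,Z_\ell):\quad (Z_0,\dots,Z_p)=(1,X),\quad LZ\geqq0,\quad QZ^2=0,$$

with integer matrices $L$ and $Q\ne0$. To do so, introduce a variable for each partial product in each monomial, which makes $P=0$ linear. Express $Z_iZ_j=Z_0Z_h$ as

$$(Z_i+Z_j)^2-(Z_i-Z_j)^2=(Z_0+Z_h)^2-(Z_0-Z_h)^2,$$

with a new variable for each bracket. All values lie in $[-2,2]$. Hence $LZ\geqq0$ may be taken to include $|Z_j|\leqq2Z_0$ for all $j$, $Z_j\geqq0$ for $j\leqq p$, and $Z_\ell=2Z_0$.

## 3. Probability-one relaxations.

Fix an integer $k\geqq2$ and a rational $\beta\in(0,1]$. Put $\epsilon=1-\lambda\in(0,1]$ and

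$$\hat\psi(w,y)=w^k+y^k-|w-y|^k .$$

A parameter $a=(x^0,y^0,f^0,g^0)$ is *admissible* if $y^0,f^0,g^0>0$ and $Gz^0-f+f^0>0$, where $z^0=(x^0,y^0)$. It determines $w^0>0$ by $\hat\psi(w_i^0,y_i^0)=g_i^0$, and then $q^0=w^0-w(z^0)$. The relaxations are

$$\text{(RLPCC)}\qquad\begin{aligned}\min\quad&c^tx+d^ty\\ \text{subject to}\quad&Gz-f+\epsilon^\beta f^0\geqq0,\qquad y>0,\qquad \epsilon q^0+w(z)>0,\\ &\hat\psi\big(\epsilon q_i^0+w_i(z),\,y_i\big)=\epsilon g_i^0,\qquad i=1,\dots,m.\end{aligned}$$

The family in [14] has $k=5$ and $\beta=1$; for odd $k$ the positivity conditions follow from the equations. The case $k=2$ is the usual smoothing by hyperbolas.

The feasible set of (RLPCC) is compact, so feasibility and solvability coincide. For fixed $a$ these sets are uniformly bounded, and their accumulation points as $\epsilon\to0$ are feasible for (LPCC).

**DEFINITION 1.** *An admissible $a$ is* good *if (RLPCC) is feasible for all sufficiently small $\epsilon>0$, and* bad *if it is infeasible for all sufficiently small $\epsilon>0$. The relaxations are* eventually solvable with probability one *if almost every admissible $a$ is good. The problem of deciding this from the data is called* ESP.

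The three claims to be established are as follows.

(C1) ESP is $\forall\exists\mathbb R$-complete, even on very restricted classes of feasible LPCCs.

(C2) For $k\geqq3$ and $\beta=1$, linear programming decides ESP if the feasible set is connected and nondegenerate and one of its points is given.

(C3) If (LPCC) is feasible, (A1) holds, and $\beta<1/k$, then every admissible parameter is good.

Four observations will be needed.

(O1) On the open quadrant, $\hat\psi$ is $C^1$, symmetric, and homogeneous of degree $k$, with positive partial derivatives. It vanishes on the boundary, and $\hat\psi(w,y)\sim kw^{k-1}y$ as $y/w\to0$. In particular, $w^0$ is well defined and depends continuously on $a$.

(O2) For $x\in E$ and $g>0$, let $Y(x,g)$ be the unique $y>\max(0,-x)$ with $\hat\psi(x+y,y)=g$. Put $Y(x,0)=\max(0,-x)$. Then

$$Y(tx,t^kg)=tY(x,g)\quad(t>0),\qquad 0\leqq Y(x,g)-Y(x,0)\leqq(g/2)^{1/k},$$

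because the difference is $\min(x+y,y)$. Thus $Y$ is continuous on $E\times E_+$. For $g>0$ it is $C^1$, with $-1<\partial Y/\partial x<0$. When $N=M=I$ and $q=0$, the nonlinear and positivity constraints of (RLPCC) say exactly that

$$y_i=Y(x_i+\epsilon q_i^0,\ \epsilon g_i^0).\tag{3.1}$$

(O3) For $x>0$, $Y(x,g)=x\,\chi(g/x^k)$, where $\chi$ is the inverse of $s\mapsto(1+s)^k+s^k-1$. The function $\chi$ is analytic near $[0,\infty)$, with $\chi(0)=0$ and $\chi'(0)=1/k$. Therefore

$$Y(x_\epsilon,\epsilon g)/\epsilon\to g\,x^{1-k}/k\qquad\text{if }\epsilon\to0,\ x_\epsilon\to x>0.\tag{3.2}$$

Also, for large $x$, $Y(x,1)$ is a convergent series in $1/x$ with leading term $x^{1-k}/k$. Its second and fourth derivatives are therefore positive for large $x$.

(O4) The restriction to small $\epsilon$ in Definition 1 is necessary: for $k\geqq3$, *no* LPCC has relaxations that are solvable for all $\lambda\in[0,1)$ with probability one. Indeed, fix $x^0,y^0,f^0$, let $R$ bound $|y_1|$ and $|w_1(z)|$ on $\{Gz\geqq f-f^0\}$, and fix $\epsilon$ with $R\epsilon^{k-2}<y_1^0$. As $g_1^0\to\infty$,

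$$\epsilon g_1^0\sim k\epsilon y_1^0(q_1^0)^{k-1},\qquad \hat\psi(\epsilon q_1^0+R,R)\sim kR(\epsilon q_1^0)^{k-1}.$$

So (RLPCC) is infeasible for large $g_1^0$. By compactness it stays infeasible for nearby parameters.

## 4. Solvability theorems.

**LEMMA 1.** *Every admissible parameter is good or bad, and* ESP *belongs to $\forall\exists\mathbb R$.*

*Proof.* For fixed $a$, the set of $\epsilon$ for which (RLPCC) is feasible is semialgebraic, hence a finite union of points and intervals. This gives the first assertion.

The bad set is the union of the semialgebraic sets $\mathcal B_j$ of parameters for which (RLPCC) is infeasible whenever $\epsilon<1/j$. It has positive measure exactly when some $\mathcal B_j$ has an interior point. So the answer is negative exactly when there exist an admissible $\bar a$ and $\rho\in(0,1)$ such that no $z$ is feasible for any admissible $a$ with $\|a-\bar a\|<\rho$ and any $\epsilon\in(0,\rho)$.

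Treat $w^0$ and $\epsilon^\beta$ as further universal variables, restricted by their defining conditions. The result is an $\exists\forall$ sentence of polynomial length. ∎

The reduction from (S) is first described abstractly. A *meter* $i$, later realized as one complementary pair, has a *calibration* $t_i>0$ and produces a *reading* $\eta_i$. One meter, called ref, is distinguished. A meter is either *at rest*, in which case $\eta_i=t_i$, or has a *setting* $\xi_i\in[\frac12,\frac32]$, in which case

$$\eta_i=t_{\rm ref}\,\Phi(\xi_i,\ t_i/t_{\rm ref}).$$

Here $\Phi$ is a fixed analytic function on the open quadrant, with $\Phi(1,1)=1$, whose second and fourth derivatives in the first argument are positive at $(1,1)$. Consequently

$$h(\zeta):=\Phi(1+\zeta,1)+\Phi(1-\zeta,1)-2=\alpha\zeta^2+\alpha'\zeta^4+O(\zeta^6),\qquad\alpha,\alpha'>0.$$

Let the positive integer $C$ be a Lipschitz constant for $\Phi$ on $[\frac12,\frac32]^2$. Choose a rational $\delta_0\in(0,\frac14]$ such that $2^{11}\|Q\|\alpha'\delta_0^2\leqq\alpha$ and, for $|\zeta|\leqq2\delta_0$,

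$$0\leqq h(\zeta)-\alpha\zeta^2\leqq2\alpha'\zeta^4,\qquad \alpha'\zeta^4\leqq h(2\zeta)-4h(\zeta)\leqq32\alpha'\zeta^4.\tag{4.1}$$

Choose also a rational $\delta_1$ with $0<\delta_1\leqq\min(\frac12,\alpha\delta_0^2)$. Since $\Phi$ is fixed, both numbers can be computed in polynomial time.

The meters are ref, a tolerance meter tol, *input* meters $0,\dots,p$, and *working* meters $j+$ and $j-$ for $0\leqq j\leqq\ell$. They can be used according to one of the following *alternatives*.

*Tests.* All meters are at rest, and one inequality from the following list holds. Each inequality is a separate alternative:

$$\pm(\eta_i-\eta_{\rm ref})\geqq\eta_{\rm tol}\ \ (i\text{ working}),\qquad \eta_j\geqq\eta_0\ \ (1\leqq j\leqq p),\qquad \eta_0+\eta_{\rm tol}\geqq\delta_1\eta_{\rm ref}.$$

*Computation.* The working meters have settings and all others are at rest. With $\zeta_j=\xi_{j+}-1$, the settings satisfy

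$$\xi_{j-}=1-\zeta_j,\qquad L\zeta\geqq0,\qquad\zeta_0\leqq\delta_0.$$

With $D_j=\eta_{j+}+\eta_{j-}-2\eta_{\rm ref}$ and $T=32\|Q\|(D_\ell-4D_0+11C\eta_{\rm tol})$, the readings satisfy

$$|D_j-\eta_j|\leqq T\quad(0\leqq j\leqq p),\qquad\|QD\|\leqq T.\tag{4.2}$$

Thus each alternative prescribes which meters rest, some affine inequalities in the settings, and some homogeneous linear inequalities in the readings.

**LEMMA 2.** *If* (S) *is true, then for every $t>0$ some alternative can be satisfied with all its reading inequalities strict. If* (S) *is false, then there is $t^*>0$ for which no alternative can be satisfied.*

*Proof.* By homogeneity take $t_{\rm ref}=1$. Suppose (S) is true and no test holds strictly. Then $|t_i-1|\leqq t_{\rm tol}\leqq\frac12$ for the working meters, and $t_j\leqq t_0\leqq\alpha\delta_0^2$ for the input meters.

Put $\delta=\sqrt{t_0/\alpha}$ and $X_j=\sqrt{t_j/t_0}$. Take $Z$ from (S) and set $\zeta=\delta Z$. The setting conditions hold, $Q\zeta^2=0$, and $\alpha\zeta_j^2=\eta_j$ for $j\leqq p$. Since $|D_j-h(\zeta_j)|\leqq2Ct_{\rm tol}$, $|\zeta_j|\leqq2\delta$, and $\zeta_\ell=2\delta$, (4.1) gives

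$$|D_j-\alpha\zeta_j^2|\leqq32\alpha'\delta^4+2Ct_{\rm tol},\qquad T\geqq32\|Q\|(\alpha'\delta^4+Ct_{\rm tol}).$$

As $\|Q\|\geqq1$ and $t_{\rm tol}>0$, (4.2) holds strictly.

Now suppose (S) is false. The set of $X$ for which a $Z$ exists is compact, so it omits some $X\in(0,1)^p$. Put $X_0=1$, and for $\delta>0$ take

$$t_{\rm ref}=t_{j\pm}=1,\qquad t_j=\alpha\delta^2X_j^2\quad(0\leqq j\leqq p),\qquad t_{\rm tol}=\delta^4.$$

For small $\delta$ every test fails. Suppose the computation can be satisfied along a sequence $\delta\to0$. Here $D_j=h(\zeta_j)$, so by (4.1) and the choice of $\delta_0$,

$$T\leqq2^{10}\|Q\|\alpha'\zeta_0^4+O(\delta^4)\leqq\tfrac12\alpha\zeta_0^2+O(\delta^4).$$

Together with $\alpha\zeta_0^2\leqq D_0\leqq\alpha\delta^2+T$, this gives $\zeta=O(\delta)$. Hence $T=O(\delta^4)$ and $D=\alpha\zeta^2+O(\delta^4)$.

Divide (4.2) by $\alpha\delta^2$. Any accumulation point $Z$ of $\zeta/\delta$ then satisfies $LZ\geqq0$, $QZ^2=0$, and $Z_j^2=X_j^2$ for $j\leqq p$. These $Z_j$ are nonnegative, so $Z_j=X_j$, contrary to the choice of $X$. ∎

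In the next two lemmas $N=M=I$ and $q=0$. There is a pair $(x_i,y_i)$ for each meter, and a *switch* pair $(x_\nu,y_\nu)$ for each of the $s$ alternatives. The conditions of alternative $\nu$ will be written as inequalities $\Lambda(x,y)\geqq0$ in the meter variables. They are imposed in the form

$$\Lambda(x,y)+y_\nu\geqq0\quad\text{for each }\nu\text{ and each of its }\Lambda,\qquad\sum_\nu x_\nu\geqq0.\tag{4.3}$$

Under exact complementarity some $x_\nu\geqq0$, so $y_\nu=0$ and alternative $\nu$ is enforced. Smoothing makes this $y_\nu$ positive, which only loosens its inequalities. For this reason the switches need no tests of their own.

**LEMMA 3.** *For $\beta=1$,* ESP *is $\forall\exists\mathbb R$-hard on feasible LPCCs with $N=M=I$, $q=0$, and $y+w(z)\geqq\frac12$ on $\Omega_1$.*

*Proof.* Take $\Phi(\xi,\theta)=\theta\xi^{1-k}$ and $t_i=g_i^0/k$. Translate "at rest" as $x_i=1$, the setting $\xi_i$ as $x_i$, and the reading $\eta_i$ as $y_i$. Each $\Lambda$ is then either affine in $x$ or linear in $y$.

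Choose an integer $R\geqq1$ with $|\Lambda(x,0)|\leqq R-1$ for all $\Lambda$ whenever the meter variables $x_i$ lie in $[\frac12,\frac32]$. The linear constraints are (4.3), the bounds $\frac12\leqq x_i\leqq\frac32$ for meters, and

$$x_i+2y_i\geqq\tfrac12,\qquad |x_i|,|y_i|\leqq2sR\qquad\text{for all pairs}.$$

To *select* an alternative, put $x_\nu=sR$ for its switch and $x_\nu=-R$ for the others. Selecting a test, with all meters at rest and $y_i=Y(x_i,0)$, gives a feasible point of (LPCC), since all readings are zero.

Suppose (S) is true, and let $a$ be admissible. Select the alternative supplied by Lemma 2, use its settings, and define $y$ by (3.1). By (3.2), $y_i/\epsilon\to\eta_i$ for every meter. The selected inequalities hold for small $\epsilon$, because the reading inequalities are strict and $y_\nu>0$. The other switches have $y_\nu\to R$, so their inequalities also hold, as do the remaining constraints. Thus $a$ is good.

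Suppose (S) is false. By compactness of the settings, there are $\omega>0$ and an open neighborhood $U$ of $t^*$ with the following property: for $t\in U$, settings that obey an alternative violate one of its reading inequalities by more than $\omega$. For $t\in\kappa U$ the violation exceeds $\kappa\omega$.

For large $\kappa$, the admissible parameters with

$$t\in\kappa U,\qquad g^0_\nu<1\ \text{ for all switches},\qquad 2^{k-1}+\|f^0\|<\kappa\omega$$

form a nonempty open set. Suppose one of them is good, and let relaxed feasible points converge to $(\bar x,\bar y)$ along a sequence $\epsilon\to0$. Some switch has $\bar x_\nu\geqq0$. Then $\bar y_\nu=0$ and $\bar x_\nu\geqq\frac12$, so $\lim y_\nu/\epsilon\leqq2^{k-1}$ by (3.2).

The point $\bar x$ obeys the rest and setting conditions of alternative $\nu$. Dividing the relaxed reading inequalities by $\epsilon$ shows that the readings $\eta_i=t_i\bar x_i^{1-k}$ violate them by at most $2^{k-1}+\|f^0\|$. This is a contradiction, so the whole open set is bad. ∎

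For $k=5$ these instances have $\partial\hat\psi(x_i+y_i,y_i)/\partial y_i=5(w_i^4+y_i^4)>0$ on $\Omega_1$. They therefore satisfy the rank hypothesis of [14, Theorem 1] on all of $\Omega_1$.

**LEMMA 4.** *For $1/k\leqq\beta\leqq1$,* ESP *is $\forall\exists\mathbb R$-hard on LPCCs with $N=M=I$ and $q=0$ whose only feasible point is the origin.*

*Proof.* For a positive integer $b$ put $\gamma=\hat\psi(b+1,1)$ and $\varphi(\xi)=Y(b\xi,\gamma)$, so that $\varphi(1)=1$. Since $b/\gamma^{1/k}\to\infty$ as $b\to\infty$, (O2) and (O3) allow $b$ to be fixed with $\varphi''(1)>0$ and $\varphi''''(1)>0$.

Take $\Phi(\xi,\theta)=\theta\varphi(\xi/\theta)$ and $t_i=(g_i^0/\gamma)^{1/k}$. On the curve $y_i=Y(x_i,g_i^0)$,

$$x_i=by_i\ \Longrightarrow\ y_i=t_i,\qquad x_i=bt_{\rm ref}\xi_i\ \Longrightarrow\ y_i=t_{\rm ref}\Phi(\xi_i,t_i/t_{\rm ref}).\tag{4.4}$$

Accordingly, translate "at rest" as $x_i=by_i$ and $\eta_i$ as $y_i$. Multiply each setting inequality, including $\frac12\leqq\xi_i\leqq\frac32$, by $by_{\rm ref}$, and replace $by_{\rm ref}\xi_i$ by $x_i$. Every $\Lambda$ is now homogeneous and linear.

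Let $V$ be the sum of the $y_i$ over all meters. Choose an integer $R\geqq1$ such that $|\Lambda|\leqq(R-1)V$ whenever the meters satisfy $y_i\geqq0$ and $|x_i|\leqq2bV$. Call (4.3) together with $|x_\nu|\leqq2sRV$ the *cone constraints*. The linear constraints of the LPCC are these and $\|z\|\leqq1$.

*The feasible set.* Let $z$ satisfy the cone constraints with $y_i=Y(x_i,0)$ for all pairs. Some alternative is enforced. A meter at rest has $x_i=by_i$, and hence $x_i=y_i=0$. In particular $y_{\rm ref}=0$, so any meter with a setting has $x_i=0$ and $y_i=0$. Then $V=0$, and the switches vanish too. Thus $z=0$.

*The true case.* Suppose (S) is true and $a$ is admissible. After dividing $z$ by $\epsilon^{1/k}$, (3.1) becomes

$$y_i=Y(x_i+\epsilon^{1-1/k}q_i^0,\ g_i^0).$$

Take the alternative supplied by Lemma 2. For a meter at rest, solve this equation with $x_i=by_i$. The function $y\mapsto y-Y(by,g_i^0)$ increases strictly through zero at $t_i$, so there is a solution tending to $t_i$ as $\epsilon\to0$. For any other meter put $x_i=by_{\rm ref}\xi_i$.

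The rest and setting conditions hold exactly. By (4.4), $y_i\to\eta_i$, so the reading inequalities hold for small $\epsilon$. Put $x_\nu=sRV$ for the chosen switch and $x_\nu=-RV$ for the others. The chosen $y_\nu$ has a positive limit, and the others satisfy $y_\nu\geqq RV-o(1)$.

All cone constraints therefore hold with slack bounded away from zero. In the original scale the slacks are at least a positive multiple of $\epsilon^{1/k}$, and $z=O(\epsilon^{1/k})$. Thus $a$ is good.

*The false case.* Suppose (S) is false. Let $g^*$ have meter components $\gamma(t_i^*)^k$ and switch components zero. There are $\omega>0$ and a relatively open neighborhood $U$ of $g^*$ in $E^m_+$ such that the system

$$y_i=Y(x_i+r_i,g_i)\ \ \text{for all }i,\qquad g\in U,\qquad\|r\|\leqq\omega\tag{4.5}$$

has no solution that violates the cone constraints by at most $\omega$.

Otherwise there would be a sequence of solutions with $g\to g^*$, $r\to0$, and violations tending to zero. If it were unbounded, normalization and (O2) would give a nonzero solution of the cone constraints with $y_i=Y(x_i,0)$, which has been excluded. So it has an accumulation point, satisfying the cone constraints and $y_i=Y(x_i,g_i^*)$. At that point some switch has $y_\nu=0$. By (4.4), alternative $\nu$ is then satisfied for $t^*$, contrary to Lemma 2.

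For large $\kappa$, the admissible parameters with $g^0\in\kappa^kU$ and $\|f^0\|<\kappa\omega$ form a nonempty open set. For such a parameter and small $\epsilon$, a relaxed feasible point divided by $\kappa\epsilon^{1/k}$ would solve (4.5), with violations at most $\epsilon^{\beta-1/k}\|f^0\|/\kappa<\omega$. Hence all these parameters are bad. ∎

**LEMMA 5.** *For every $\beta$,* ESP *is $\forall\exists\mathbb R$-hard on LPCCs with $q=0$, $\Omega_1=[-1,1]^{n+m}$, and $M$ lower triangular with diagonal entries in $\{0,1\}$.*

*Proof.* In Lemma 4, replace each cone constraint $\Gamma_j(x,y)\geqq0$ by a new pair $0\leqq y_j'\perp\Gamma_j(x,y)\geqq0$, with $|y_j'|\leqq1$. The new matrix $M$ has the stated form.

If (S) is true, the points constructed there make every $\Gamma_j$ at least a positive multiple of $\epsilon^{1/k}$. By (O1), the new equations have positive solutions $y_j'=O(\epsilon^{1/k})$. So every admissible parameter is good.

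If (S) is false, note that relaxed feasible points have $\Gamma_j>-\epsilon q_j^0$. After division by $\epsilon^{1/k}$, the violations of the cone constraints tend to zero. By (4.5), every admissible parameter is bad for which the components of $g^0$ belonging to the old pairs lie in $U$. ∎

Lemmas 1 and 3–5 establish the first claim.

**THEOREM C1.** *For each fixed integer $k\geqq2$ and rational $\beta\in(0,1]$,* ESP *is $\forall\exists\mathbb R$-complete. It remains hard on each of the following classes of feasible LPCCs with $q=0$:*

(a) *$N=M=I$ and every feasible point is nondegenerate, provided $\beta=1$;*

(b) *$N=M=I$ and the origin is the only feasible point, provided $\beta\geqq1/k$;*

(c) *$\Omega_1$ is a cube and $M$ is triangular with nonnegative diagonal.*

Knowing that the relaxations are solvable does not remove the difficulty.

**COROLLARY 1.** *Let $\beta=1$. It is $\forall\exists\mathbb R$-hard to decide whether, for almost every admissible $a$, the optimal value of* (RLPCC) *tends to that of* (LPCC) *as $\lambda\to1$. This holds even for problems in class* (a) *for which every admissible parameter is good.*

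*Proof.* In Lemma 3 add an alternative $*$ with no conditions, and minimize $x_*+y_*$. Selecting $*$ shows that every admissible parameter is good. The objective is nonnegative on the feasible set of (LPCC), and selecting a test gives the value zero.

If (S) is true, the relaxed points constructed in Lemma 3 have $x_*+y_*\to0$, so the optimal values converge. If (S) is false, then on the open parameter set found there, no accumulation point has $\bar x_\nu\geqq0$ for a switch other than $*$. Hence $\bar x_*\geqq\frac12$, and the relaxed optimal values have lower limit at least $\frac12$. ∎

The next statement involves no limit. It contrasts with the monotone case [9], where strict feasibility settles the question.

**COROLLARY 2.** *Given rational inequalities for a polyhedral cone $\mathcal P\subset E^m_+\times E^m_+$, it is $\forall\exists\mathbb R$-complete to decide whether every $g>0$ has the form $g_i=y_iw_i$ with $(y,w)\in\mathcal P$.*

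*Proof.* Membership is immediate. For hardness take $k=2$, so that $\hat\psi(w,y)=2wy$. Define $\mathcal P$ by $y,w\geqq0$ and the cone constraints of Lemma 4, with $x=w-y$. The true case of that proof with $q^0=0$, and (4.5) with $r=0$, give the two directions. ∎

Class (a) of Theorem C1 allows disconnected feasible sets, and class (b) allows degeneracy. When both are absent there is an exact and verifiable criterion.

Let $\bar z$ be a nondegenerate feasible point, let $J=\{i\mid\bar y_i>0\}$, and let $I$ index the rows of $Gz\geqq f$ that are active at $\bar z$. Put $(\sigma_i(z),\pi_i(z))=(w_i(z),y_i)$ for $i\in J$, and $(\sigma_i(z),\pi_i(z))=(y_i,w_i(z))$ otherwise. Thus $\sigma(\bar z)=0<\pi(\bar z)$. With the constant matrix $H=\nabla\sigma$, the criterion is

$$\text{(T)}\qquad\{Hv\mid G_{I\cdot}v\geqq0\}\ \text{ contains }e_i\text{ for all }i,\text{ and }-e_i\text{ for all }i\in J.$$

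Checking it takes at most $2m$ linear programs.

**THEOREM C2.** *Let $\beta=1$. If* (T) *holds at a nondegenerate feasible point $\bar z$, then every admissible parameter is good. Conversely, suppose $k\geqq3$ and the feasible set $F$ of* (LPCC) *is connected and consists of nondegenerate points. If* (T) *fails at some $\bar z\in F$, then a nonempty open set of parameters is bad.*

*Proof.* For $\pi(z)>0$ define

$$r_i(z)=\frac{g_i^0}{k\,\pi_i(z)^{k-1}}-\begin{cases}q_i^0,&i\in J,\\0,&i\notin J.\end{cases}$$

Under (T), $H$ has rank $m$, and there is $\bar v$ with $H\bar v=r(\bar z)$ and $G_{I\cdot}\bar v\geqq0$. Substitute $z=\bar z+\epsilon v$ in the equations of (RLPCC) and divide by $\epsilon$. Near $(\epsilon,v)=(0,\bar v)$ the resulting equations are polynomial, and at $\epsilon=0$ they read

$$k\,\pi_i(\bar z)^{k-1}\big(Hv-r(\bar z)\big)_i=0.$$

The implicit function theorem gives solutions $v(\epsilon)\to\bar v$. The smaller member of each pair is asymptotic to $\epsilon g_i^0/(k\pi_i(\bar z)^{k-1})$, so it is positive. Since $f^0>0$, the linear constraints hold for small $\epsilon$. Thus $a$ is good.

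For the converse, the set $J$ is locally constant on $F$, hence constant. If (T) fails, separation and Farkas' lemma give $\mu$ and $u\geqq0$ with $H^t\mu=(G_{I\cdot})^tu$, and an index $i$ such that either $\mu_i<0$, or $i\in J$ and $\mu_i>0$.

Let $a$ be good, and let relaxed feasible points $z_\epsilon$ tend to $z'\in F$ along a sequence. The vectors $v_\epsilon=(z_\epsilon-\bar z)/\epsilon$ satisfy $G_{I\cdot}v_\epsilon\geqq-f_I^0$. By (O1), $Hv_\epsilon=\sigma(z_\epsilon)/\epsilon\to r(z')$. Therefore every good parameter satisfies

$$\Theta:=\max_{z\in F}\mu^tr(z)+u^tf_I^0\geqq0.$$

Use $(z^0,f^0,w^0)$ as coordinates for $a$. In these coordinates $\Theta$ is continuous on the closure of the admissible set. It suffices to find a point of that closure where $\Theta<0$.

If $\mu_i<0$, start at any admissible parameter and let $w_i^0\to\infty$. Then $g_i^0$ grows like $(w_i^0)^{k-1}$, while $q_i^0$ grows linearly. Hence $r_i\to\infty$ uniformly on $F$, and $\Theta\to-\infty$.

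If $i\in J$ and $\mu_i>0$, let $z^0$ minimize $y_i$ over $F$, and take $f^0=0$ and $w^0=y_i^0e_i$. This point lies in the closure. On $F$, $r_j=0$ for $j\ne i$ and $r_i\leqq(2/k-1)y_i^0<0$. So again $\Theta<0$. ∎

The last theorem shows that the restrictions on $\beta$ in Theorem C1(a) and (b) are sharp.

**THEOREM C3.** *Let* (LPCC) *be feasible and satisfy* (A1). *If $\beta<1/k$, then every admissible parameter is good, and the relaxed feasible sets converge to that of* (LPCC) *in the Hausdorff metric. If $\beta<1$ and some feasible point is nondegenerate, then every admissible parameter is good.*

*Proof.* The nonlinear and positivity constraints are equivalent to $\Psi(z)=0$, where

$$\Psi_i(z)=y_i-Y\big(\epsilon q_i^0+w_i(z)-y_i,\ \epsilon g_i^0\big).$$

By (O2), $\nabla\Psi=(\Sigma N,\ \Sigma M+I-\Sigma)$ for a diagonal $\Sigma$ with entries in $[0,1]$. By (A1) and compactness, the Moore–Penrose inverse $\nabla\Psi^+$ is a continuous right inverse, bounded by a constant $K$ independent of $z$ and $\epsilon$.

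Let $\bar z$ be feasible for (LPCC). The standard Newton flow

$$\dot z=-\nabla\Psi(z)^+\Psi(\bar z),\qquad z(0)=\bar z,$$

has a solution on $[0,1]$ by Peano's theorem, and $\Psi(z(\tau))=(1-\tau)\Psi(\bar z)$. Hence $\Psi$ has a zero within $K\|\Psi(\bar z)\|$ of $\bar z$.

By (O2), $\Psi(\bar z)=O(\epsilon^{1/k})$ uniformly in $\bar z$. At a nondegenerate point, (3.2) and the identity $Y(-x,g)=Y(x,g)+x$ give $\Psi(\bar z)=O(\epsilon)$. In the respective cases the displacement is $o(\epsilon^\beta)$, so the zero satisfies the relaxed linear constraints for small $\epsilon$. Hausdorff convergence in the first case follows because all accumulation points of relaxed feasible points are feasible. ∎

## 5. Examples.

Two problems that can be solved by hand show the two kinds of meter. Both have $k=5$, $\beta=1$, $N=M=I$, and $q=0$.

The first has $n=m=1$ and constraints $y\leqq0$, $y\geqq-1$, $1\leqq x\leqq2$, in that order. Its feasible set is the nondegenerate segment $[1,2]\times\{0\}$, and (T) fails. By (3.2), relaxed points have $y\sim\epsilon g^0/(5x^4)$, while the first constraint requires $y\leqq\epsilon f_1^0$. A parameter is therefore good if $g^0<80f_1^0$ and bad if $g^0>80f_1^0$.

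The second has $n=m=2$ and constraints $x=0$, $y_1\geqq y_2$, $\|y\|\leqq1$. Only the origin is feasible. Relaxed points have $y_i=(\epsilon g_i^0/2)^{1/5}+O(\epsilon)$, so a parameter is good if $g_1^0>g_2^0$ and bad if $g_1^0<g_2^0$. Independent draws of $g_1^0,g_2^0$ from one continuous distribution give eventual solvability with probability $\frac12$.

With $\beta=\frac16$, Theorem C3 makes every admissible parameter good in both examples.

## 6. Conclusions.

Although an LPCC is a piecewise linear problem, eventual solvability of its relaxations with probability one can express any $\forall\exists$ sentence about the reals. For the family in [14], this remains true with identity complementarity matrices, and with either nondegeneracy or a single feasible point. Efficiently verifiable conditions for solvability, such as (T), must therefore miss some cases unless the polynomial hierarchy collapses.

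These results concern the relaxed programs. They make no assertion about whether the homotopy zero curve of [14] reaches a solution. They are also worst-case results, and the bad parameter sets produced by the reductions may have very small probability.

For the design of relaxations, Theorems C1 and C3 give a sharp rule. Under (A1), the slack added to the linear constraints should vanish more slowly than $(1-\lambda)^{1/k}$. Whether the zero curves of a homotopy built on such a relaxation have bounded multipliers is not addressed here.

## REFERENCES

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM, 69 (2022), article 4.

[2] G. Bouza and G. Still, *Mathematical programs with complementarity constraints: Convergence properties of a smoothing method*, Math. Oper. Res., 32 (2007), pp. 467–483.

[3] P. Bürgisser and F. Cucker, *Exotic quantifiers, complexity classes, and complete problems*, Found. Comput. Math., 9 (2009), pp. 135–170.

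[4] S. J. Chung, *NP-completeness of the linear complementarity problem*, J. Optim. Theory Appl., 60 (1989), pp. 393–399.

[5] M. G. Dobbins, L. Kleist, T. Miltzow, and P. Rzążewski, *Completeness for the complexity class ∀∃ℝ and area-universality*, Discrete Comput. Geom., 70 (2023), pp. 154–188.

[6] F. Facchinei, H. Jiang, and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints*, Math. Program., 85 (1999), pp. 107–134.

[7] J. Hu, J. E. Mitchell, J.-S. Pang, and B. Yu, *On linear programs with linear complementarity constraints*, J. Global Optim., 53 (2012), pp. 29–51.

[8] P. Jungeblut, L. Kleist, and T. Miltzow, *The complexity of the Hausdorff distance*, Discrete Comput. Geom., 71 (2024), pp. 177–213.

[9] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

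[10] T. Miltzow and R. F. Schmiermann, *On classifying continuous constraint satisfaction problems*, TheoretiCS, 3 (2024).

[11] M. Schaefer and D. Štefankovič, *Beyond the existential theory of the reals*, Theory Comput. Syst., 68 (2024), pp. 195–226; arXiv:2210.00571.

[12] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[13] K. Wang and L. T. Biegler, *Piecewise M-Stationarity and Convergence of a Bounding Algorithm for Mathematical Programs with Complementarity Constraints*, preprint, arXiv:2603.23389, 2026.

[14] L. T. Watson, S. C. Billups, J. E. Mitchell, and D. R. Easterling, *A globally convergent probability-one homotopy for linear programs with linear complementarity constraints*, SIAM J. Optim., 23 (2013), pp. 1167–1188.
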